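# String-Averaging Expectation-Maximization at Constant Relaxation: An Exact Limit Law Centered at the Maximum Likelihood Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the Row-Action Maximum Likelihood Algorithm (RAMLA) and of String-Averaging Expectation-Maximization (SAEM) requires relaxation parameters that tend to zero. We give a version of SAEM that needs no such decay, and we determine its limit exactly. Each string draws detected events at random and integrates their row-action steps for exponentially distributed times of fixed mean $1/\alpha$. For every system matrix, all data and every $\alpha>0$, the end-point of a long string converges in distribution to an explicit law whose mean is exactly a maximum likelihood image. If that image $x^*$ is unique, the law is Dirichlet with parameter $\alpha x^*$, whatever the scanner. Among relaxation laws with a finite third moment, only the exponential ones are free of bias. In the limit, $T$ strings divide the covariance exactly by $T$, and a single string with the same covariance has a correlation time exactly $T$ times as long.

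## I. Introduction

The Expectation-Maximization (EM) algorithm [2] computes Maximum Likelihood (ML) images in Emission Tomography (ET) using all the data at each iteration. Ordered Subsets EM [3] uses one block of equations at a time, and RAMLA [4] uses a single equation. The SAEM algorithm of Helou et al. [1] runs RAMLA along several strings of indices and averages the end-points, following the scheme of [5].

On noisy data the equations contradict one another, so row-action iterates with constant relaxation generally do not settle. The convergence theorems in [1], [4], [6], [7] therefore let the relaxation vanish and treat a cycle as a scaled gradient step with a small error. That analysis shows no benefit from averaging. Yet the main experimental finding of [1] is that more strings give better images in about the same parallel time. This raises two questions. Where does a string go when the relaxation is not reduced? What does averaging achieve?

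This article answers both for a randomized version of SAEM. Normalize images to unit mass, let the mean relaxation be $1/\alpha$, and suppose for now that the ML image $x^*$ is unique. We prove that, from any positive starting point,

$$\text{end-point of a long string}\ \Longrightarrow\ \operatorname{Dirichlet}(\alpha x_1^*,\dots,\alpha x_n^*).$$

The relaxation may be arbitrarily large, the data may be inconsistent, and $x^*$ may have zero pixels. The mean of this law is $x^*$. Thus a string acts as an unbiased sampler of the ML image, and **averaging strings can replace the decay of the relaxation**.

Section II states the problem and reviews related work. Sections III and IV define the step and the algorithm. Section V proves the limit theorems and shows that exponential relaxation is necessary. Section VI derives the consequences for image noise and speed, and Section VII concludes.

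## II. The reconstruction problem and related works

Let $A$ be a nonnegative $m\times n$ matrix with rows $a^i$ and column sums $p_j>0$. Let $b\ge0$ be the data, with $\beta:=\sum_ib_i>0$ and $a^i\ne0$ whenever $b_i>0$. The ML images minimize the Kullback–Leibler distance $I(b,Ax)$ over $x\ge0$. Minimization along rays shows that they satisfy $\sum_jp_jx_j=\beta$.

We therefore replace $x_j$ by $p_jx_j/\beta$ and $a^i_j$ by $a^i_j/p_j$, discard the rows with $b_i=0$, and put $w_i:=b_i/\beta$. The problem becomes

$$\min_{x\in\Delta}\ L(x):=-\sum_iw_i\log\langle a^i,x\rangle,\qquad \Delta:=\Big\{x\ge0:\ \sum_jx_j=1\Big\}.\tag{1}$$

Rescaling a row affects neither the solutions nor our algorithm. Up to such rescaling, every finite family of nonzero nonnegative rows arises in this way, since a row with no counts can equalize the column sums.

Write $\Delta_F$ for the points of $\Delta$ with support exactly $F$, and $\Delta^\circ$ for the strictly positive points. Fix a solution $x^*$ of maximal support $J$. The numbers $y_i^*:=\langle a^i,x^*\rangle>0$ are the same for all solutions. With

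$$q_i(x):=w_i\langle a^i,x\rangle/y_i^*,$$

the optimality conditions read

$$\sum_iq_i(x)\le1\ \text{ on }\Delta,\qquad\sum_iq_i(x)=1\ \text{ on }\Delta_J.\tag{2}$$

For $z\in\Delta_F$, the Dirichlet law $\operatorname{Dir}(\alpha z)$ has density proportional to $\prod_{j\in F}x_j^{\alpha z_j-1}$ on $\Delta_F$. Its mean is $z$.

For least squares, averaged stochastic gradient methods are known to converge at a constant stepsize [9], also with constraints [10]. For non-quadratic objectives their stationary mean generally has a bias of the order of the stepsize, which extrapolation reduces [11]. Incremental and variance-reduced EM methods avoid stepsize decay by storing or recomputing statistics of the whole data set [8]. Our step uses only the current image and one row.

The closest results known to us concern the identity matrix. In that case our chain is the linear recursion of Feigin and Tweedie [12] and Sethuraman [13], whose invariant law is Dirichlet. Bouguet and Cloez [14] study its continuous-time form. For a general matrix the recursion is nonlinear and $x^*$ has no closed form, and we know of no earlier exact limit law.

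Several ingredients come from elsewhere. When $x^*$ is not unique, our limit is a conjugate prior in the sense of Diaconis and Ylvisaker [15]. Moving along a line until a potential has risen by an exponential amount is a device of rejection-free Monte Carlo [16]. Lemma V.3 is in the spirit of the zero–two law [17]. We also use Stein-type identities, a martingale approximation, and an entropy argument modeled on that of Csiszár and Tusnády [18] for EM.

## III. EM-type step operators

### A. The list-mode RAMLA step

Assigning the term $\sum_jx_j-\log\langle a,x\rangle$ to each event detected in row $a$ gives the list-mode RAMLA step

$$x_j\ \longmapsto\ x_j+\lambda x_j\Big(\frac{a_j}{\langle a,x\rangle}-1\Big),\qquad0<\lambda<1.\tag{3}$$

It is also known as predictive recursion [19] and Soft-Bayes [20]. It is the Euler step for

$$\dot x_j=x_j\Big(\frac{a_j}{\langle a,x\rangle}-1\Big).\tag{4}$$

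### B. The integrated step

For $g\in\mathbf R^n$ define $\Phi_g:\Delta\to\Delta$ by

$$(\Phi_gx)_j:=x_je^{g_j}/\langle e^g,x\rangle .$$

Then $\Phi_g\Phi_{g'}=\Phi_{g+g'}$. If $\langle a,x\rangle>0$, the solution of (4) at time $\tau$ is

$$R_a^\tau(x):=\Phi_{sa}x,\qquad\text{where $s\ge0$ solves }\ \langle e^{sa},x\rangle=e^\tau.\tag{5}$$

This follows from $d\tau/ds=\langle a,\Phi_{sa}x\rangle$. The step (5) agrees with (3) to first order. If the nonzero entries of $a$ are equal, it coincides with (3) for $\lambda=1-e^{-\tau}$.

We take $\tau$ exponential with mean $1/\alpha$. The resulting value $S$ of $s$ satisfies $\mathbb P(S>s)=\langle e^{sa},x\rangle^{-\alpha}$, so its density is

$$\alpha\,\langle a,\Phi_{sa}x\rangle\,\langle e^{sa},x\rangle^{-\alpha}\ \le\ \alpha\max_ja_j.\tag{6}$$

No equation has to be solved to generate $S$. Take independent standard exponential variables $E_j$ and an independent $G\sim\operatorname{Gamma}(\alpha)$, and set

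$$S=\min_{j:\,a_jx_j>0}\ \frac1{a_j}\log\Big(1+\frac{E_j}{Gx_j}\Big).$$

Then $\mathbb P(S>s\mid G)=\exp(-G(\langle e^{sa},x\rangle-1))$, whose mean is $\langle e^{sa},x\rangle^{-\alpha}$. If the normalizing factor is kept as a separate scalar, the cost of a step is proportional to the number of nonzero entries of the row.

## IV. The string-averaging scheme

By a *string* we mean the Markov chain

$$X_l=R_{a^{i_l}}^{\tau_l}(X_{l-1})=\Phi_{S_la^{i_l}}X_{l-1},\qquad l=1,2,\dots$$

Here $\mathbb P(i_l=i)=w_i$, each $\tau_l$ is exponential with mean $1/\alpha$, and all these draws are independent. Drawing $i_l$ amounts to picking a detected event uniformly. We write $\mu_l$ for the law of $X_l$, and $\mathbb E_x$ for expectation when $X_0=x$.

**Algorithm IV.1** (SAEM at constant relaxation).

*Initialization.* Choose $\alpha>0$, a number of strings $T$, a length $K\ge2$, and $x^0\in\Delta^\circ$.

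*Iterative step.* Given $x^k$:

1. Run $T$ independent strings of length $K$ from $x^k$, possibly in parallel, obtaining end-points $x^{k+1,t}$.
2. Set $x^{k+1}:=\frac1T\sum_{t=1}^Tx^{k+1,t}$.

The cycle has the structure of [1]. The differences are the list-mode splitting, the independently drawn indices, the integrated step, and the random, non-decaying relaxation.

## V. Theoretical justification

Let $U$ be the linear span of the rows and of $\mathbf 1=(1,\dots,1)$. The *orbit* of $x\in\Delta_F$ is $\{\Phi_gx:g\in U\}$. In the coordinates $\log(x_j/x_{j_0})$, with $j,j_0\in F$, it is an affine space on which the maps $\Phi_g$ act by translations. Its Lebesgue measure is therefore, up to a factor, its only invariant Radon measure. On the whole of $\Delta_F$, Lebesgue measure in these coordinates is $dx/\prod_{j\in F}x_j$.

We will use the convex function

$$V(x):=-\sum_{j\in J}x_j^*\log x_j\ \ge0.$$

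Positive constants $C,c$ depend only on the problem and on $\alpha$, and may change from line to line.

### A. Reversal of a step

**Proposition V.1.** *Let $\sigma$ be a $\sigma$-finite measure on $\Delta_F$ that is invariant under every $\Phi_g$, $g\in U$. Let $z\in\Delta$ vanish outside $F$ and satisfy $\langle a^i,z\rangle>0$ for all $i$. Put $\pi_z:=\prod_{j\in F}x_j^{\alpha z_j}\,\sigma$. Then, for each row $a$ and each measurable $\varphi\ge0$,*

$$\int\mathbb E\,\varphi(\Phi_{Sa}x,S)\,\pi_z(dx)=\int\!\!\int_0^\infty\varphi(y,s)\,\alpha\langle a,z\rangle e^{-\alpha\langle a,z\rangle s}\,ds\ \frac{\langle a,y\rangle}{\langle a,z\rangle}\,\pi_z(dy).\tag{7}$$

*Proof.* For $y=\Phi_{sa}x$ we have

$$\langle e^{sa},x\rangle^{-\alpha}\prod_{j\in F}x_j^{\alpha z_j}=e^{-\alpha s\langle a,z\rangle}\prod_{j\in F}y_j^{\alpha z_j}.$$

Insert the density (6) on the left of (7). For each fixed $s$, change variables from $x$ to $y$ using the invariance of $\sigma$. ∎

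Thus one step carries a Dirichlet prior exactly to its posterior after an event in row $a$. Averaging over the rows multiplies $\pi_z$ by $\sum_iw_i\langle a^i,x\rangle/\langle a^i,z\rangle$. By (2), $\operatorname{Dir}(\alpha x^*)$ is invariant.

The same is true for the minimizer of $L$ over any face on which $L$ is finite somewhere. A convergence proof must exclude these other invariant laws. The following inequality will do so.

**Corollary V.2.** *In the setting of Proposition V.1, let $f,h,\rho_1,\dots,\rho_K$ be positive measurable functions. Suppose that $\mu_0\le f\pi_z$ and that*

$$\sum_iw_i\frac{\langle a^i,x\rangle}{\langle a^i,z\rangle}\rho_l(i,x)\le1\qquad\text{for all }x\text{ and }l.$$

*Then, provided the logarithms are integrable,*

$$\sum_{l=1}^K\mathbb E\log\rho_l(i_l,X_l)\le\mathbb E\log f(X_0)-\mathbb E\log h(X_K)+\log\int h\,d\pi_z.\tag{8}$$

*Proof.* Put $Q_l\varphi(x):=\mathbb E_x[\rho_l(i_1,X_1)\varphi(X_1)]$. By (7), $\int Q_l\varphi\,d\pi_z\le\int\varphi\,d\pi_z$ for $\varphi\ge0$. Hence

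$$\mathbb E\Big[\frac{h(X_K)}{f(X_0)}\prod_l\rho_l(i_l,X_l)\Big]\le\int Q_1\cdots Q_Kh\,d\pi_z\le\int h\,d\pi_z.$$

Now apply Jensen's inequality. ∎

### B. Convergence

We first show that one extra step barely changes the law of a long string. The norm below is total variation.

**Lemma V.3.** *For every initial law on $\Delta^\circ$ and every $l\ge1$, we have $\|\mu_{l+1}-\mu_l\|\le C/\sqrt l$.*

*Proof.* Since $R_a^{\tau'}R_a^\tau=R_a^{\tau+\tau'}$, consecutive steps with the same index can be merged. The end-point is then a function of $X_0$ and of a list $(j_1,t_1),\dots,(j_r,t_r)$ of indices and total durations, in which adjacent indices differ.

Put $\Lambda:=\alpha\sum_\nu w_{j_\nu}t_\nu$. After $l\ge r$ steps, this list has density

$$\sum_{\substack{n_1+\dots+n_r=l\\ n_\nu\ge1}}\ \prod_{\nu=1}^r\frac{(\alpha w_{j_\nu})^{n_\nu}t_\nu^{n_\nu-1}e^{-\alpha t_\nu}}{(n_\nu-1)!}=\frac{\Lambda^{l-r}}{(l-r)!}\prod_{\nu=1}^r\alpha w_{j_\nu}e^{-\alpha t_\nu}.$$

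The ratio of the densities for $l+1$ and $l$ steps is $\Lambda/M$, where $M:=l+1-r$. Therefore

$$\|\mu_{l+1}-\mu_l\|\le2\,\mathbb E(1-\Lambda/M)_+,$$

with the expectation taken for $l$ steps. In terms of the original draws,

$$\Lambda=\alpha\sum_{\nu\le l}w_{i_\nu}\tau_\nu,\qquad M=1+\#\{\nu<l:i_\nu=i_{\nu+1}\}.$$

Both lie within $C\sqrt l$ of $M_0:=l\sum_iw_i^2$ in $L^2$. The claim follows from Chebyshev's inequality and

$$(1-\Lambda/M)_+\le2|M-\Lambda|/M_0+\mathbf 1_{\{M<M_0/2\}}.\qquad∎$$

In equilibrium, (7) says that the last index has conditional law $q(X_l)$ given the current image. We measure the departure from this property by the *defect*

$$\delta_l:=\max_{|\chi|\le1}\ \mathbb E\big[\chi(i_l,X_l)-\bar\chi(X_l)\big],\qquad\bar\chi(x):=\sum_iq_i(x)\chi(i,x).$$

This is the total variation norm of a signed measure, and $0\le\delta_l\le2$. We write $\delta_l(x)$ when $X_0=x$.

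The defect is a maximum of integrals against $\mu_{l-1}$ of functions bounded by 2. It is therefore convex in the initial law, and Lemma V.3 gives $|\delta_{l+1}-\delta_l|\le C/\sqrt l$. Consequently at least $c\,\delta_K\sqrt K$ indices $l\le K$ have $\delta_l\ge\delta_K/2$. For every initial law we obtain

$$\sum_{l=1}^K\delta_l^2\ \ge\ c\sqrt K\,\delta_K^3.\tag{9}$$

The next estimate shows that a large defect forces $V$ to decrease. Its uniformity in the starting point will let us pass through the averaging step.

**Proposition V.4.** *There are numbers $0<\gamma_K\le C$ such that, for all $x\in\Delta^\circ$ and $K\ge2$,*

$$\sqrt K\,\delta_K(x)^3\le C\log K+\gamma_K\big(V(x)-\mathbb E_xV(X_K)\big).\tag{10}$$

*Proof.* Let $d:=\dim U-1$. If $d=0$, the string does not move and $\delta_K=0$. Otherwise choose rows $a^{j_1},\dots,a^{j_d}$ that form a basis of $U$ together with $\mathbf 1$. Parametrize the orbit of $x$ by

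$$v\in\mathbf R^d\longmapsto\Phi_{\sum_rv_ra^{j_r}}\,x.$$

Let $\sigma$ be Lebesgue measure in $v$, so that $\pi_{x^*}=e^{-\alpha V}\sigma$. Step $l$ translates $v$ by $S_l$ times a vector that depends only on $i_l$. By (5),

$$V(X_l)-V(X_{l-1})=\tau_l-y^*_{i_l}S_l.$$

It follows, for a constant $C_1$, that

$$V(X_l)\le V(x)+\sum_{\nu\le l}\tau_\nu,\qquad|v(X_K)|\le C_1\Big(\sum_{\nu\le K}\tau_\nu+V(x)-V(X_K)\Big).\tag{11}$$

Let $\kappa$ be the first time at which the last $d$ indices are $j_1,\dots,j_d$, in this order. It depends only on the indices, and $\mathbb E\kappa\le C$.

Condition on a value $\kappa\le K/2$. The relaxations, and the indices after time $\kappa$, keep their laws. By (6), the vector $(S_{\kappa-d+1},\dots,S_\kappa)$ has density at most $C$ given $X_{\kappa-d}$. Hence the conditional law of $X_\kappa$ is at most $C\sigma=Ce^{\alpha V}\pi_{x^*}$.

Let $\delta'_l$, for $1\le l\le K-\kappa$, be the defects of the string started from this law. Let $\chi_l$ attain them, and set

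$$\theta_l:=\delta_l'/2\le1,\qquad\rho_l:=\exp\big(\theta_l(\chi_l-\bar\chi_l)-\theta_l^2\big).$$

By (2) and the inequality $e^t\le1+t+t^2$ for $|t|\le1$,

$$\sum_iq_i(x)e^{\theta_l\chi_l(i,x)}\le1+\theta_l\bar\chi_l(x)+\theta_l^2\le e^{\theta_l\bar\chi_l(x)+\theta_l^2}.$$

So $\rho_l$ is admissible in Corollary V.2 with $z=x^*$, and its expected logarithm is $(\delta_l')^2/4$.

Apply (8) with $f=Ce^{\alpha V}$ and $h=e^{\alpha V-|v|/K}$, for which $\int h\,d\pi_{x^*}=CK^d$. This gives

$$\frac14\sum_{l\le K-\kappa}(\delta'_l)^2\le C\log K+\mathbb E_x\Big[\alpha\big(V(X_\kappa)-V(X_K)\big)+\frac{|v(X_K)|}K\ \Big|\ \kappa\Big].$$

Write $\delta_{K|\kappa}$ for the defect at time $K$ conditional on $\kappa$. By (9) and (11),

$$c\sqrt K\,\delta_{K|\kappa}^3\le C(\log K+\kappa)+\Big(\alpha+\frac{C_1}K\Big)\mathbb E_x\big[V(x)-V(X_K)\mid\kappa\big].$$

After enlarging $C$, this also holds for $\kappa>K/2$. Indeed, $\delta_{K|\kappa}\le2$, and the conditional expectation is at least $-K/\alpha$. Averaging over $\kappa$ and using $\delta_K(x)^3\le\mathbb E\,\delta_{K|\kappa}^3$ proves (10). ∎

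For $\psi\in C^1(\Delta)$ define

$$D_g\psi(x):=\frac d{ds}\psi(\Phi_{sg}x)\Big|_{s=0}=\sum_jx_j\big(g_j-\langle g,x\rangle\big)\partial_j\psi(x).$$

**Proposition V.5.** *Let $x^{(r)}\in\Delta^\circ$ and $K_r\to\infty$ satisfy $\delta_{K_r}(x^{(r)})\to0$. Then every weak limit point $\mu$ of the corresponding end-point laws satisfies*

$$\int D_g\psi\,d\mu=\alpha\int\langle g,x-x^*\rangle\,\psi\,d\mu\qquad\text{for all }g\in U,\ \psi\in C^1(\Delta).\tag{12}$$

*Proof.* Fix $i$ and put

$$\varphi:=\psi-\frac{D_{a^i}\psi}{\alpha\langle a^i,x\rangle}.$$

This function is bounded on $\Delta^\circ$, because $|D_{a^i}\psi|\le2\langle a^i,x\rangle\max_j|\partial_j\psi|$. The derivative of $\psi$ along (4) is $D_{a^i}\psi/\langle a^i,x\rangle$. Integration by parts against $\alpha e^{-\alpha\tau}d\tau$ therefore gives $\mathbb E\,\varphi(R^\tau_{a^i}x)=\psi(x)$.

Testing the defect with $\mathbf 1_{\{i_K=i\}}\varphi(X_K)$ yields

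$$\Big|w_i\,\mathbb E\psi(X_{K-1})-\frac{w_i}{y_i^*}\,\mathbb E\Big[\langle a^i,X_K\rangle\psi(X_K)-\frac1\alpha D_{a^i}\psi(X_K)\Big]\Big|\le\|\varphi\|_\infty\,\delta_K.$$

By Lemma V.3, replacing $X_{K-1}$ by $X_K$ introduces an error that tends to zero. The remaining integrands are continuous on $\Delta$, so (12) holds for $g=a^i$. Both sides of (12) are linear in $g$ and vanish for $g=\mathbf 1$. ∎

Given $x^0\in\Delta^\circ$, set its entries outside $J$ to zero and renormalize. Let $O_J$ be the orbit of the resulting point, and let $\sigma_J$ be its Lebesgue measure.

**Proposition V.6.** *Let $\mu$ be a probability measure on $\Delta$ satisfying (12).*

1. *The mean of $\mu$ solves (1).*
2. *If $\mu$ is carried by the closure of the orbit of $x^0$, then $\mu$ is proportional to $e^{-\alpha V}\sigma_J$.*
3. *If (1) has a unique solution, then $\mu=\operatorname{Dir}(\alpha x^*)$.*

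*Proof.* Taking $\psi=1$ and $g=a^i$ shows that the mean has projections $y_i^*$. This proves 1. By the maximality of $J$, the measure $\mu$ is carried by images that vanish outside $J$.

For $g\in U$ put

$$\psi_s(x):=\psi(\Phi_{sg}x)\,e^{\alpha s\langle g,x^*\rangle}\langle e^{sg},x\rangle^{-\alpha}.$$

The group property of $\Phi$ gives $\partial_s\psi_s=D_g\psi_s-\alpha\langle g,x-x^*\rangle\psi_s$. By (12), $\int\psi_s\,d\mu$ does not depend on $s$. Hence

$$\int\psi(\Phi_gx)\,e^{\alpha\langle g,x^*\rangle}\langle e^g,x\rangle^{-\alpha}\,d\mu=\int\psi\,d\mu.\tag{13}$$

This is an equality of measures, so it extends to nonnegative Borel $\psi$.

Suppose $\mu(\Delta_F)>0$ for some $F\subseteq J$. Taking $\psi=\mathbf 1_{\Delta_F}$ shows that $\langle g,x^*\rangle=0$ whenever $g\in U$ vanishes on $F$. In other words,

$$\text{on }U,\ \ \langle g,x^*\rangle\text{ is a linear function of }g|_F.\tag{14}$$

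For 2, take any $x\in\Delta_F$ in the closure of the orbit. Write $x_j=\lim_rx_j^0e^{g_j^r}$ with $g^r\in U$, absorbing the normalization into $g^r$. Then $g^r|_F$ converges, so $\langle g^r,x^*\rangle$ is bounded by (14). Since $g_j^r\to-\infty$ for $j\notin F$, this forces $F=J$.

The limit of $g^r|_J$ lies in the subspace $U|_J$, so $x\in O_J$. On $O_J$ we have

$$V(\Phi_gx)=V(x)-\langle g,x^*\rangle+\log\langle e^g,x\rangle .$$

Thus (13) says that $e^{\alpha V}\mu$ is an invariant Radon measure on $O_J$. It is therefore a multiple of $\sigma_J$.

For 3, uniqueness implies $U|_J=\mathbf R^J$. Otherwise a small nonzero vector supported in $J$ and orthogonal to $U$ could be added to $x^*$. Now (14) forces $F=J$ directly, and $\Delta_J$ is a single orbit. The preceding argument gives $\mu\propto\prod_{j\in J}x_j^{\alpha x_j^*-1}dx$. ∎

We can now state the two main results.

**Theorem V.7 (limit of a string).** *For every problem (1), every $\alpha>0$ and every starting point $x^0\in\Delta^\circ$, the measure $\prod_{j\in J}x_j^{\alpha x_j^*}\,\sigma_J$ is finite, and $X_K$ converges in distribution to its normalization. The mean $\mathbb EX_K$ converges to an ML image. If the ML image is unique, the limit law is $\operatorname{Dir}(\alpha x^*)$.*

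*Proof.* Since $V\ge0$, inequality (10) gives $\delta_K(x^0)\to0$. The laws $\mu_K$ are carried by the compact closure of the orbit of $x^0$. Propositions V.5 and V.6 identify each of their limit points. ∎

Let $\Pi_T$ be the law of the average of $T$ independent $\operatorname{Dir}(\alpha x^*)$ vectors. Let $\mathcal W$ be the 1-Wasserstein distance for the Euclidean norm.

**Theorem V.8 (limit of SAEM).** *For every problem (1), every $\alpha>0$ and every number of cycles $N\ge1$, the iterates of Algorithm IV.1 satisfy*

$$\frac1N\sum_{k=1}^N\mathbb E\sum_iw_i\Big|\frac{\langle a^i,x^k\rangle}{y_i^*}-1\Big|\le C\Big(\frac{\log K+V(x^0)}{\sqrt K}\Big)^{1/3}+\frac C{\sqrt T}.\tag{15}$$

*If the ML image is unique, then*

$$\lim_{K\to\infty}\ \sup_{N,T\ge1}\ \frac1N\sum_{k=1}^N\mathcal W\big(\operatorname{law}(x^k),\Pi_T\big)=0.\tag{16}$$

*In that case, for each $k\ge1$, $x^k\to x^*$ in probability as $K,T\to\infty$ with $\alpha$ fixed.*

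*Proof.* Convexity of $V$ gives $\mathbb E[V(x^{k+1})\mid x^k]\le\mathbb E_{x^k}V(X_K)$, and all the expectations are finite by (11). Hence (10) telescopes over the cycles:

$$\frac1N\sum_{k=0}^{N-1}\mathbb E\,\delta_K(x^k)^3\le C\,\frac{\log K+V(x^0)}{\sqrt K}.\tag{17}$$

Test functions that depend only on the index give

$$\sum_iw_i\big|\langle a^i,\mathbb E_xX_K\rangle/y_i^*-1\big|\le\delta_K(x).$$

Given $x^k$, the iterate $x^{k+1}$ is an average of $T$ independent points of $\Delta$. Its expected distance from its conditional mean is at most $T^{-1/2}$. These two facts, (17) and Hölder's inequality prove (15).

Now assume uniqueness and fix $\varepsilon>0$. There are $\eta>0$ and $K_0$ such that, whenever $K\ge K_0$ and $\delta_K(x)\le\eta$, the end-point law from $x$ is within $\varepsilon$ of $\operatorname{Dir}(\alpha x^*)$. Otherwise compactness would produce a limit point contradicting Propositions V.5 and V.6.

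Given $x^k$, couple each of the $T$ end-points optimally, and independently, with a Dirichlet vector. For $K\ge K_0$ this yields

$$\mathcal W\big(\operatorname{law}(x^{k+1}),\Pi_T\big)\le\varepsilon+2\,\mathbb P\big(\delta_K(x^k)>\eta\big).$$

Markov's inequality and (17) prove (16). The last assertion follows by taking $N=k$ and using the law of large numbers. ∎

### C. Necessity of the integrated step and of exponential relaxation

Let the relaxation parameters now be independent draws from an arbitrary fixed law. Call the resulting method *unbiased* if $\mathbb EX_K\to x^*$ for every problem with a unique solution and every positive starting point.

**Theorem V.9.**

1. *With the step (3), no law of $\lambda$ on $(0,1)$ is unbiased. On some problem, every string converges almost surely to an image that lacks a pixel of $x^*$.*
2. *With the step (5), a law of $\tau$ on $(0,\infty)$ with a finite third moment is unbiased if and only if it is exponential.*

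*Proof.* We use two pixels. Write images as $(x,1-x)$ and put $u:=\log\frac x{1-x}$.

*Part 1.* Take the rows $(2,1)$ and $(0,1)$ with weights $(1+z)/2$ and $(1-z)/2$, so that $x^*=z$. Step (3) multiplies $e^u$ by, respectively,

$$1+\frac\lambda{1+(1-\lambda)x}\le1+\lambda,\qquad1-\frac\lambda{1-(1-\lambda)x}\le1-\lambda.$$

So $u$ stays below a random walk with mean increment

$$\tfrac{1+z}2\,\mathbb E\log(1+\lambda)+\tfrac{1-z}2\,\mathbb E\log(1-\lambda).$$

For small $z>0$ this is negative, possibly $-\infty$. Hence $x\to0$ almost surely.

*Part 2.* Sufficiency is Theorem V.7. For necessity, put $\bar\tau:=\mathbb E\tau$ and $\alpha:=2\bar\tau/\mathbb E\tau^2$, and fix $z\in(0,1)$. For small $\varepsilon>0$ take the three rows

$$a^\pm=\big(1\pm\varepsilon^2(1-z),\ 1\mp\varepsilon^2z\big),\qquad(1,0),$$

with weights proportional to $\frac12,\frac12,\varepsilon^5$. Constants below do not depend on $\varepsilon$. The likelihood equation is

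$$\frac{x^*-z}{1-\varepsilon^4(x^*-z)^2}=\frac\varepsilon{x^*},\qquad\text{so}\qquad x^*=z+\frac\varepsilon z+O(\varepsilon^2).$$

For the rows $a^\pm$, equation (4) reads $\dot u=\pm\varepsilon^2/(1\pm\varepsilon^2(x-z))$. The increment of $u$ has absolute value $\varepsilon^2\tau(1+O(\varepsilon^2))$ and equals

$$\pm\varepsilon^2\tau-\varepsilon^4\tau(x-z)+O\big(\varepsilon^6(\tau+\tau^2)\big).$$

For the row $(1,0)$ the increment is $S=\log(1+(e^\tau-1)/x)$. It satisfies $u\le u+S\le\max(u,0)+\tau+1$.

Let $P$ be the transition operator. For any $\psi(u)$ with Lipschitz second derivative, Taylor's formula gives, uniformly in $u$,

$$\frac{1+\varepsilon^5}{\varepsilon^4}(P\psi-\psi)=\bar\tau\Big(\frac{\psi''}\alpha-(x-z)\psi'\Big)+\varepsilon\,\mathbb E[\psi(u+S)-\psi(u)]+O\big(\varepsilon^2(1+|\psi'|+|\psi''|)\big).\tag{18}$$

For $\psi=|u|^3$ and small $\varepsilon$, the right side is at most $C-cu^2$. Hence $\mathbb E|u_K|^3=O(K)$, and the Cesàro averages of the laws of $u_l$ have bounded second moments. They have a weak limit point $\nu_\varepsilon$ with $\int u^2d\nu_\varepsilon\le C/c$.

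By telescoping and uniform integrability, $\int(P\psi-\psi)\,d\nu_\varepsilon=0$ for Lipschitz $\psi$. Unbiasedness gives $\int x\,d\nu_\varepsilon=x^*$.

Use (18) with $\psi'\in C_c^\infty(\mathbf R)$ and let $\varepsilon\to0$. Every limit point $\nu$ of the $\nu_\varepsilon$ solves $\nu'+\alpha(x-z)\nu=0$ in the sense of distributions. Hence $\nu_\varepsilon$ converges to the law $B_z$ with density proportional to $e^{\alpha zu}(1+e^u)^{-\alpha}$. This is $\operatorname{Dir}(\alpha z,\alpha(1-z))$ written in the variable $u$.

Next take $\psi=u$ in (18), integrate against $\nu_\varepsilon$, divide by $\varepsilon$, and let $\varepsilon\to0$. The second moment bound justifies the limit, and we obtain

$$\int\phi\,dB_z=\frac{\bar\tau}z,\qquad\text{where }\ \phi(x):=\mathbb E\log\Big(1+\frac Yx\Big),\quad Y:=e^\tau-1.$$

Let $\phi_0$ and $Y_0$ be the same objects for the exponential law of mean $1/\alpha$. Proposition V.1 gives $\int\phi_0\,dB_z=1/(\alpha z)$. Since $z$ was arbitrary, the two-sided Laplace transform of $(\phi-\alpha\bar\tau\phi_0)(1+e^u)^{-\alpha}$ vanishes on an interval. Therefore $\phi=\alpha\bar\tau\phi_0$.

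Differentiating in $x$ gives

$$\mathbb E\frac Y{x+Y}=\alpha\bar\tau\,\mathbb E\frac{Y_0}{x+Y_0},\qquad0<x<1.$$

Letting $x\to0$ shows that $\alpha\bar\tau=1$. The Stieltjes transforms of $Y$ and $Y_0$ then agree on an interval, so $\tau$ is exponential. ∎

## VI. Image reconstruction analysis

### A. The number of strings

In this subsection and the next, the ML image is assumed unique. The covariance of $\operatorname{Dir}(\alpha x^*)$ is

$$\Sigma:=\frac{\operatorname{diag}(x^*)-x^*x^{*\top}}{\alpha+1}.$$

**Corollary VI.1.** *The limit law $\Pi_T$ has mean $x^*$ and covariance $\Sigma/T$. For any reference image $x^\dagger$,*

$$\int\|x-x^\dagger\|^2\,d\Pi_T=\|x^*-x^\dagger\|^2+\frac{1-\|x^*\|^2}{(\alpha+1)T}.\tag{19}$$

*For every convex figure of merit $\mathcal F$, including Total Variation and $L$ itself,*

$$\mathcal F(x^*)\le\int\mathcal F\,d\Pi_{T+1}\le\int\mathcal F\,d\Pi_T\le\int\mathcal F\,d\operatorname{Dir}(T\alpha x^*).\tag{20}$$

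*Proof.* The moments and (19) follow from independence. The first inequality in (20) is Jensen's. The second holds because an average of $T+1$ vectors is the mean of its leave-one-out averages.

For the third, take independent $Z^t\sim\operatorname{Dir}(\alpha x^*)$ and $G_t\sim\operatorname{Gamma}(\alpha)$, for $t=1,\dots,T$. The coordinates of $G_tZ^t$ are independent $\operatorname{Gamma}(\alpha x_j^*)$ variables. Hence $\sum_tG_tZ^t/\sum_tG_t$ has law $\operatorname{Dir}(T\alpha x^*)$. Its conditional mean given the $Z^t$ is their plain average, so Jensen's inequality applies again. ∎

Formula (19) separates the error of the ML image from the error due to row action. By (20), $T$ strings are in the limit at least as good as one string with a $T$ times smaller relaxation, for all convex figures of merit at once.

### B. Correlations along a string

The limit law depends on the scanner only through $x^*$. The conditioning of the problem appears in the correlations instead. Restrict the rows to $J$ and let

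$$H:=\sum_iw_i\frac{a^ia^{i\top}}{(y_i^*)^2}$$

be the observed information per event. By (2), $Hx^*=\mathbf 1$. A null vector of $H$ is therefore orthogonal to $\mathbf 1$ and to all the rows, so uniqueness makes $H$ invertible.

**Theorem VI.2.** *Let $X_0\sim\operatorname{Dir}(\alpha x^*)$, and let $g\in\mathbf R^J$ be centered so that $\langle g,x^*\rangle=0$. For every $\alpha>0$,*

$$\lim_{K\to\infty}\frac1K\operatorname{Var}\Big(\sum_{l=1}^K\langle g,X_l\rangle\Big)=2\,g^\top H^{-1}g-g^\top\Sigma g.\tag{21}$$

*Proof.* Put $\zeta:=H^{-1}g$. Then $\sum_j\zeta_j=\langle g,x^*\rangle=0$. The function $\Psi(x):=\sum_{j\in J}\zeta_j\log x_j$ therefore satisfies

$$\Psi(X_l)-\Psi(X_{l-1})=S_l\langle a^{i_l},\zeta\rangle.$$

The string is stationary. By (7), the index $i_l$ has law $q(X_l)$ given $X_l$. Given both, $S_l$ is exponential with mean $1/(\alpha y^*_{i_l})$. Hence

$$\mathbb E\big[\alpha S_l\langle a^{i_l},\zeta\rangle\mid X_l\big]=\langle H\zeta,X_l\rangle=\langle g,X_l\rangle,\qquad\mathbb E\big(\alpha S_l\langle a^{i_l},\zeta\rangle\big)^2=2\zeta^\top H\zeta.$$

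Set $\xi_l:=\alpha S_l\langle a^{i_l},\zeta\rangle-\langle g,X_l\rangle$. Its variance is the right side of (21). Since $\mathbb E[\xi_l\mid X_l]=0$, the Markov property makes the $\xi_l$ orthogonal. Finally,

$$\sum_{l=1}^K\langle g,X_l\rangle=\alpha\big(\Psi(X_K)-\Psi(X_0)\big)-\sum_{l=1}^K\xi_l,$$

and the first term on the right is bounded in $L^2$. ∎

Equivalently, the autocovariances of $\langle g,X_l\rangle$ at lags $0,1,2,\dots$ have Cesàro sum $g^\top H^{-1}g$. The fluctuations of a string thus determine the inverse information, which is the basis of the usual error bars for the ML image.

Define the correlation time as the corresponding sum of autocorrelations. For $g\ne0$ it equals

$$(\alpha+1)\,\frac{g^\top H^{-1}g}{\sum_jx_j^*g_j^2}.$$

A single string matches the covariance $\Sigma/T$ of $T$ strings precisely when its parameter $\alpha'$ satisfies $\alpha'+1=T(\alpha+1)$. Its correlation time is then exactly $T$ times as long, for every linear feature of the image. In this sense, parallel strings give an exactly linear speed-up at equal noise.

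### C. Strings of finite length

The constant in (15) depends on the matrix. If the starting point is randomized, the bias has a bound that does not. Uniqueness is not needed here.

**Proposition VI.3.** *Let $x,z\in\Delta^\circ$ and $X_0\sim\operatorname{Dir}(\alpha x)$. Let $\bar x:=\frac1K\sum_{l=1}^K\mathbb EX_l$, the mean end-point of a string whose length is uniform on $\{1,\dots,K\}$. Then*

$$L(\bar x)\le L(z)+\frac1K\Big[\alpha\,I(z,x)+\sum_j\Big(\frac{z_j}{x_j}-1-\log\frac{z_j}{x_j}\Big)\Big].\tag{22}$$

*In particular, $L(\bar x)\le L(x)$ for all $\alpha$ and $K$. If $x$ is uniform, then*

$$L(\bar x)-L(x^*)\le\frac{\alpha\log n+n+n\log(1+K/n)}K.\tag{23}$$

*Proof.* Put $\ell(y):=\sum_iw_i\langle a^i,y\rangle/\langle a^i,\bar x\rangle$. Apply Corollary V.2 with $\pi_z=\operatorname{Dir}(\alpha z)$, $h=1$, $f=d\mu_0/d\pi_z$ and

$$\rho_l(i,y)=\frac{\langle a^i,z\rangle}{\langle a^i,\bar x\rangle\,\ell(y)}.$$

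By concavity, $\sum_l\mathbb E\log\ell(X_l)\le K\log\ell(\bar x)=0$. The left side of (8) is therefore at least $K(L(\bar x)-L(z))$.

The right side is the relative entropy of the two Dirichlet laws. It equals the Bregman divergence of $\sum_j\log\Gamma(t_j)$ at $\alpha z$, with base point $\alpha x$. Since

$$(\log\Gamma)''(t)=\sum_{r\ge0}(t+r)^{-2}\le t^{-1}+t^{-2},$$

this divergence is at most the bracket in (22).

The choice $z=x$ gives $L(\bar x)\le L(x)$. For (23), choose $z=(Kx^*+\mathbf 1)/(K+n)$. Then $L(z)\le L(x^*)+n/K$ and $I(z,x)\le\log n$, and the last sum in (22) is at most $n\log(1+K/n)$. ∎

For comparison, $k$ iterations of EM from the uniform image guarantee a gap of at most $(\log n)/k$; see [21]. The first term of (23) is that guarantee with $k=K/\alpha$.

## VII. Conclusions

With integrated list-mode steps and exponential relaxation, the limit of a row-action EM string is explicit for every emission problem, and its mean is an ML image. String averaging therefore reaches the ML image without decay of the relaxation. The ordinary step (3) lacks this property, and so does every other relaxation law with a finite third moment.

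The noise and correlation formulas are exact equilibrium counterparts of the benefit that Helou et al. observed from additional strings. Their experiments used binned steps, fixed partitions and decreasing relaxation, and compared iterates at equal likelihood. We have not proved the ordering of those transient curves, and we report no numerical tests. Sampling without replacement and penalized likelihoods are natural next cases.

## References

[1] E. S. Helou, Y. Censor, T.-B. Chen, I-L. Chern, Á. R. De Pierro, M. Jiang and H. H.-S. Lu, "String-averaging expectation-maximization for maximum likelihood estimation in emission tomography," *Inverse Problems* 30, 2014; arXiv:1402.2455.

[2] L. A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Trans. Med. Imaging* 1, 1982.

[3] H. M. Hudson and R. S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Trans. Med. Imaging* 13, 1994.

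[4] J. Browne and Á. R. De Pierro, "A row-action alternative to the EM algorithm for maximizing likelihoods in emission tomography," *IEEE Trans. Med. Imaging* 15, 1996.

[5] Y. Censor, T. Elfving and G. T. Herman, "Averaging strings of sequential iterations for convex feasibility problems," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001.

[6] E. S. Helou Neto and Á. R. De Pierro, "Convergence results for scaled gradient algorithms in positron emission tomography," *Inverse Problems* 21, 2005.

[7] S. Ahn and J. A. Fessler, "Globally convergent image reconstruction for emission tomography using relaxed ordered subsets algorithms," *IEEE Trans. Med. Imaging* 22, 2003.

[8] B. Karimi, H.-T. Wai, E. Moulines and M. Lavielle, "On the global convergence of (fast) incremental expectation maximization methods," arXiv:1910.12521.

[9] F. Bach and E. Moulines, "Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$," *NIPS*, 2013.

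[10] N. Flammarion and F. Bach, "Stochastic composite least-squares regression with convergence rate $O(1/n)$," *COLT*, 2017.

[11] A. Dieuleveut, A. Durmus and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.* 48, 2020.

[12] P. D. Feigin and R. L. Tweedie, "Linear functionals and Markov chains associated with Dirichlet processes," *Math. Proc. Cambridge Philos. Soc.* 105, 1989.

[13] J. Sethuraman, "A constructive definition of Dirichlet priors," *Statist. Sinica* 4, 1994.

[14] F. Bouguet and B. Cloez, "Fluctuations of the empirical measure of freezing Markov chains," arXiv:1705.02121.

[15] P. Diaconis and D. Ylvisaker, "Conjugate priors for exponential families," *Ann. Statist.* 7, 1979.

[16] E. A. J. F. Peters and G. de With, "Rejection-free Monte Carlo sampling for general potentials," *Phys. Rev. E* 85, 2012.

[17] D. Ornstein and L. Sucheston, "An operator theorem on $L_1$ convergence to zero with applications to Markov kernels," *Ann. Math. Statist.* 41, 1970.

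[18] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, Suppl. 1, 1984.

[19] M. A. Newton, "On a nonparametric recursive estimator of the mixing distribution," *Sankhyā A* 64, 2002.

[20] L. Orseau, T. Lattimore and S. Legg, "Soft-Bayes: Prod for mixtures of experts with log-loss," *ALT*, 2017.

[21] R. Zhao, "The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones," arXiv:2207.13198.
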